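# Linear Rates for Shuffling SGD: Beyond Gradient Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** For smooth strongly convex sums of $n$ components, the best known rules for ordering the data give SGD an error of order $1/(nK)^2$ after $K$ epochs, and a matching worst-case lower bound holds for all permutations. We show that this barrier disappears when the component gradients at the optimum span the space and $n$ exceeds an explicit threshold. For problems with Lipschitz Hessians, we give a deterministic ordering rule under which plain SGD with step decay converges *linearly*. The rule sees only the gradients that SGD computes, and it stores $O(d)$ numbers and one bit per component. For strongly convex components, without any condition on Hessians, we prove that suitable permutations give *constant-step* SGD an error of order $\exp(-nK/N)$, where $N$ stays bounded as $n$ grows. Thus one epoch can already be exponentially accurate. Two lower bounds show that the second result is sharp up to logarithms: its threshold on $n$ in fixed dimension, and its exponent on well-conditioned problems with isotropic noise.

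## 1 Introduction

Consider the finite-sum problem

$$\min_{x\in\mathbb R^d}\;F(x)=\frac1n\sum_{i=1}^n f_i(x),$$

where $F$ is smooth and strongly convex with minimizer $x^*$. Gradient descent solves it at a linear rate. Stochastic gradient descent (SGD), which iterates $x\leftarrow x-\eta\nabla f_i(x)$ with a random index $i$, does not, because the vectors $\nabla f_i(x^*)$ are usually nonzero. The standard remedy is variance reduction, which changes the update direction (Le Roux et al., 2012; Johnson and Zhang, 2013).

*Permutation-based SGD* keeps the update and changes only the order of the components, each of which is used once per epoch. After $K$ epochs, independent sampling has error $O(1/(nK))$. Random reshuffling has error $\tilde O(1/(nK^2))$, and the gradient balancing method GraB (Lu et al., 2022) has error $\tilde O(1/(n^2K^2))$ in fixed dimension.

Cha, Lee and Yun (2023) asked whether any ordering is faster than GraB. They proved a lower bound of $\Omega(1/(n^2K^2))$ for every sequence of permutations, so GraB is optimal in the worst case. Their instances are special, however: in some directions the gradients carry no noise at all. This leaves the following question.

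> *Does the $1/(nK)^2$ barrier apply to ordinary noisy problems, or can the order of the data alone make SGD converge linearly?*

We prove that the order alone suffices. Balancing tries to cancel the gradient noise as quickly as possible. We instead let the noise accumulate in a chosen direction during each epoch and use the resulting excursion to steer the iterate.

### 1.1 Related Work

**Random orders.** The rates of random reshuffling on smooth convex problems are now well understood, and they are polynomial in $K$ (Safran and Shamir, 2020, 2021; Mishchenko et al., 2020; Cha et al., 2023; Liu and Zhou, 2024; Liu, 2026).

**Chosen orders.** The closest work is that of Rajput, Lee and Papailiopoulos (2022). In dimension one, with Lipschitz Hessians, they prove that an exponentially convergent sequence of permutations exists. Their construction uses $x^*$. They also give a counterexample in dimension $2n+1$, and they introduce FlipFlop, which follows each epoch by its reversal. We borrow the reversal, and our constant-step proof shares their idea of covering a neighborhood of $x^*$ by its own images.

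Kim, Cha and Yun (2025) show that balancing the gradients at $x^*$ achieves the rate of GraB even when $K$ is smaller than the condition number. To our knowledge, linear convergence through ordering had not been established for general noisy problems in any dimension above one. Nor had it been established, in any dimension, for a rule that uses only observed gradients.

**Other ideas that we use.** The bias of an epoch contains the vector $\sum_i\nabla^2f_i(x^*)\nabla f_i(x^*)$, as shown by Gürbüzbalaban et al. (2021). Removing such a bias by comparing two step sizes is Richardson–Romberg extrapolation (Dieuleveut et al., 2020; Emmanouilidis et al., 2026). Those works correct the output of SGD, whereas we use the comparison only to select an order. Our stagewise analysis resembles that of Goffin (1977) for subgradient methods on sharp functions. Steering a learner through its examples also appears in machine teaching (Liu et al., 2017) and in data ordering attacks (Shumailov et al., 2021).

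### 1.2 Summary of Our Contributions

Let $\kappa$ be the condition number and let $\nu$ bound the norms $\|\nabla f_i(x^*)\|$. Let $\lambda$ be the size of the gradient noise in its *weakest* direction, as defined in Section 2.

- Theorem 3.1 gives an ordering rule under which SGD converges linearly whenever $n\ge6\sqrt\kappa\,\nu/\lambda$. For nonconvex components, $n\ge6\kappa\nu/\lambda$ suffices. The rule needs no extra gradients, no Hessians and no knowledge of $x^*$.
- Theorem 4.1 shows that, with a constant step size, the best permutations contract the error at a fixed rate *per iteration*. It holds for every $K\ge1$, including the regime $K<\kappa$ that Cha et al. (2023) left open.
- Theorem 4.2 shows that the $1/(nK)^2$ barrier persists when $n\lesssim\sqrt\kappa\,\nu/\lambda$. For balanced orders, it persists for all $n$.
- Theorem 4.3 shows that the exponent $nK/d$, which Theorem 4.1 gives for well-conditioned isotropic problems, is optimal up to logarithms.

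**Table 1.** Bounds on $F-F^*$. Prefactors of exponential bounds are omitted. The quantities $H$, $\Gamma$ and $N$ are defined in Sections 3 and 4.

| Reference | Order | Step size | Bound | Setting |
|---|---|---|---|---|
| Lu et al. (2022) | from observed gradients | constant | $\tilde O\big(\frac{H^2L^2\nu^2}{\mu^3n^2K^2}\big)$ | $K\gtrsim\kappa$ |
| Cha et al. (2023) | any | constant | $\Omega\big(\frac{L\nu^2}{\mu^2n^2K^2}\big)$ | $\lambda=0$ |
| Rajput et al. (2022) | uses $x^*$ | constant | exponential in $K$ | $d=1$ |
| Theorem 3.1 | from observed gradients | step decay | $e^{-cK/\Gamma}$ | $n\gtrsim\sqrt\kappa\,\nu/\lambda$, Lipschitz Hessians |
| Theorem 4.1 | uses $x^*$ | constant | $e^{-2nK/N}$ | $n\gtrsim H\sqrt{\kappa\log(e\kappa)}\,\nu/\lambda$, strongly convex $f_i$ |
| Theorem 4.2 | any | any $\eta_k\le2/L$ | $\Omega\big(\frac{L\nu^2}{\mu^2n^2K^2}\big)$ | $n\lesssim\sqrt\kappa\,\nu/\lambda$ |

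## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. Norms are Euclidean, or operator norms for matrices. The letters $c$ and $C$ denote positive universal constants.

### 2.1 Function Class

Throughout, each $f_i$ is $L$-smooth, $F$ is $\mu$-strongly convex, and $\kappa=L/\mu$. We put

$$g_i=\nabla f_i(x^*),\qquad g_S=\sum_{i\in S}g_i\quad\text{for }S\subseteq[n],$$

so that $g_{[n]}=0$.

**Assumption 2.1 (Nondegenerate noise).** There are $\nu>0$ and $\Lambda\ge\lambda>0$ such that $\|g_i\|\le\nu$ for all $i$ and

$$\lambda\|u\|\le\frac1n\sum_{i=1}^n\langle g_i,u\rangle_+\le\Lambda\|u\|\qquad\text{for all }u\in\mathbb R^d.$$

Taking $u=g_S$ shows that $\|g_S\|\le n\Lambda$ for every $S$.

**Remark.** The middle expression equals $\frac1{2n}\sum_i|\langle g_i,u\rangle|$. Hence a positive $\lambda$ exists exactly when the covariance $\Sigma=\frac1n\sum_ig_ig_i^\top$ is nonsingular, which requires $n>d$. One can always take $\lambda=\lambda_{\min}(\Sigma)/(2\nu)$ and $\Lambda=\frac12\|\Sigma\|^{1/2}$. We call the noise *isotropic* if $\lambda\asymp\Lambda\asymp\nu/\sqrt d$.

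Suppose the components are drawn independently from a fixed distribution of $L$-smooth, $\mu$-strongly convex losses. Suppose also that the gradient at the population minimizer is bounded and has nonsingular covariance. By the law of large numbers, $x^*$ and $\Sigma$ converge as $n\to\infty$, so $\nu/\lambda$ stays bounded. The thresholds on $n$ in our upper bounds then hold almost surely for all large $n$.

The next assumption is used only in Section 3.

**Assumption 2.2 (Lipschitz Hessians at the optimum).** Each $f_i$ is twice continuously differentiable, and $\|\nabla^2f_i(x)-\nabla^2f_i(x^*)\|\le M\|x-x^*\|$ for all $x$.

### 2.2 Algorithms

In epoch $k$, permutation-based SGD picks a permutation $\sigma_k$ of $[n]$ and a step size $\eta_k>0$, and computes

$$x_i^k=x_{i-1}^k-\eta_k\nabla f_{\sigma_k(i)}(x_{i-1}^k)\quad(i\in[n]),\qquad x_0^{k+1}=x_n^k.$$

We let $D$ be any upper bound on $\|x_0^1-x^*\|$.

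Our rule works with pairs of epochs. For $S\subseteq[n]$, the procedure $\mathrm{Pair}(S,\eta)$ runs two epochs with step size $\eta$ from the current iterate:

1. The first visits $S$ in increasing order, then $[n]\setminus S$ in increasing order.
2. The second visits $S$ in decreasing order, then $[n]\setminus S$ in decreasing order.

If the pair moves the iterate from $x$ to $x^+$, it returns $(x-x^+)/(2\eta n)$, the mean of its $2n$ gradients.

> **Algorithm 1: Uphill-First**
>
> **Input:** initial point, initial step size $\eta_0$, integers $J_0$ and $J$.
>
> **Stage 0.** Repeat $p\leftarrow\mathrm{Pair}(\emptyset,\eta_0)$ a total of $J_0$ times.
>
> **Stage $s=1,2,\dots$** Set $\eta=2^{-s}\eta_0$.
>
> - *Calibrate.* Set $p'\leftarrow p$, then $p\leftarrow\mathrm{Pair}(\emptyset,\eta)$, then $v\leftarrow p'-p$.
> - Repeat the following round $J$ times.
>   1. *Label.* Set $u\leftarrow p-v$ and run $\mathrm{Pair}(\emptyset,\eta)$. Let $S$ consist of the indices whose gradient in the first of these two epochs has negative inner product with $u$.
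>   2. *Steer.* Run $\mathrm{Pair}(S,\eta)$.
>   3. *Measure.* Set $p\leftarrow\mathrm{Pair}(\emptyset,\eta)$.

Every update is an ordinary SGD step, and the step sizes are fixed in advance. The vector $u$ estimates $\nabla F$, so $S$ collects the components whose steps point uphill. The labels are computed on the fly, and the extra memory is $O(d)$ numbers and $n$ bits.

## 3 Ordering by Observed Gradients

### 3.1 Upper Bound for the Final Iterate

Define

$$G=L^2+M\Lambda,\qquad \Gamma=\frac{G\Lambda^2}{\mu^2\lambda^2}=\Big(\kappa^2+\frac{M\Lambda}{\mu^2}\Big)\frac{\Lambda^2}{\lambda^2},\qquad \gamma_0=\frac{\lambda\mu}{2^{15}G\Lambda}.$$

**Theorem 3.1.** *Suppose Assumptions 2.1 and 2.2 hold. Suppose also that either $n\ge6\kappa\nu/\lambda$, or the components are convex and $n\ge6\sqrt\kappa\,\nu/\lambda$. Run Algorithm 1 with*

$$\eta_0=\frac{\gamma_0}n,\qquad J=\lceil2^{18}\Gamma\rceil,\qquad J_0=1+\Big\lceil\frac1{\gamma_0\mu}\log\Big(1+\frac{12D}{\gamma_0\Lambda}\Big)\Big\rceil.$$

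*Then for every $K\ge1$,*

$$F(x_n^K)-F^*\le CL\Big(D+\frac\Lambda L\Big)^2\exp\Big(-\frac{cK}{\Gamma}\Big).$$

*Moreover, every iterate of stage $s\ge1$, including those inside epochs, is within $2^{2-s}\gamma_0\Lambda$ of $x^*$.*

The proof is in Appendix A. We have not optimized the constants.

The guarantee is deterministic, and the algorithm does not need to know $K$. For quadratics with isotropic noise, it reaches error $\varepsilon$ in $O(\kappa^2\log(1/\varepsilon))$ epochs, with no factor of $d$. The guarantee for GraB requires a number of epochs proportional to $\varepsilon^{-1/2}$. Note also that the step sizes of Algorithm 1 have a finite sum, which the classical convergence conditions for SGD exclude.

### 3.2 How the Order Steers the Iterate

Start $\mathrm{Pair}(S,\eta)$ at a point $x$ near $x^*$. Component $i$ is evaluated at two points, whose midpoint is approximately $x-\frac\eta2(g_S-g_i)$. This holds whether or not $i\in S$. The choice of $S$ therefore shifts the evaluation points of *all* components by the same vector.

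Write $\gamma=\eta n$ and $A=\nabla^2F(x^*)$. Lemma A.2 turns this observation into

$$x^+\approx x-2\gamma\nabla F(x)+\gamma^2A\Big(\frac{g_S}n-b\Big),\qquad b=\frac1{n^2}A^{-1}\sum_i\nabla^2f_i(x^*)g_i.$$

The bias $b$ is of order $1/n$, while $g_S/n$ can reach $\lambda$ in any direction. For large $n$, the control outweighs the bias. Choosing $S$ to be the uphill components then reduces $\|x-x^*\|$ by about $\gamma^2\mu\lambda$. Unlike the progress of a gradient step, this amount does not shrink with the distance.

To exploit it, we need $\nabla F(x)$ to accuracy $O(\gamma^2)$. The output of $\mathrm{Pair}(\emptyset,\eta)$ is off by $\frac\gamma2Ab$, and halving the step size reveals this offset. Each stage thus reaches distance $O(\gamma^2)$, in a number of epochs that does not depend on $\gamma$.

## 4 Arbitrary Permutation-based SGD

We now turn to the model in which the known lower bounds are stated. The step size is constant, and the permutations may depend on the problem in any way.

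### 4.1 Upper Bound with a Constant Step Size

Let $H\ge\sqrt d$ be a *herding bound*: any family of at most $n$ vectors in the unit ball of $\mathbb R^d$ with sum zero has an ordering whose partial sums all have norm at most $H$. Valid choices include $H=d$ (Grinberg and Sevastyanov, 1980) and $H=O(\sqrt d+\sqrt{\log n})$ (Banaszczyk, 2012). A recent preprint gives $H=O(\sqrt d)$ (OpenAI, 2026). Our proof works with any valid $H$. Put

$$\omega=32\sqrt{\kappa\log(e\kappa)},\qquad \ell=\Big\lceil\max\Big\{\frac{6400\nu^2}{\lambda^2},\frac{12\omega H\nu}\lambda\Big\}\Big\rceil,\qquad m=\min\{n,10\ell\}.$$

**Theorem 4.1.** *Suppose each $f_i$ is $\mu$-strongly convex, Assumption 2.1 holds, and $n\ge6\omega H\nu/\lambda$. For every constant step size $\eta\le1/(4\omega Lm)$ and every $K\ge1$, there are permutations $\sigma_1,\dots,\sigma_K$ such that, from every initial point,*

$$\|x_n^K-x^*\|\le(1-\eta\mu)^{nK}\big(\|x_0^1-x^*\|+6\eta H\nu\big).$$

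*In particular, the largest allowed step size gives*

$$F(x_n^K)-F^*\le\frac L2\Big(D+\frac\nu L\Big)^2e^{-2nK/N},\qquad N=4\omega\kappa m.$$

The proof is in Appendix B. It runs SGD backward in time from $x^*$ and chooses the order so that this unstable orbit stays bounded. Read forward, the orbit ends exactly at $x^*$ and attracts all other trajectories.

For isotropic noise, the threshold on $n$ is $\tilde O(\sqrt\kappa\,d)$ and $N=\tilde O(\kappa^2d)$. The construction uses $x^*$, so the theorem describes the power of orderings and is not a method for finding an unknown minimizer.

### 4.2 Lower Bounds

Our first lower bound locates the threshold on $n$.

**Theorem 4.2.** *Let $n$ be divisible by $4$, $\kappa\ge8$ and $0<\lambda\le\nu/6$. There are $L$-smooth, $\mu$-strongly convex components on $\mathbb R^2$ satisfying Assumption 2.1, and an initial point, with the following property. Take any step sizes $\eta_k\le2/L$ and any permutations, and suppose that at least one of these conditions holds:*

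*(a) $n\le\sqrt\kappa\,\nu/(72\lambda)$;*

*(b) $\big\|\sum_{i\le j}g_{\sigma_k(i)}\big\|\le\sqrt\kappa\,\nu/48$ for all $j$ and $k$.*

*Then, for every $K$, every convex combination $\hat x$ of $x_0^1,\dots,x_0^{K+1}$ satisfies*

$$F(\hat x)-F^*\ge\frac{L\nu^2}{4608\,\mu^2n^2(K+1)^2}.$$

The proof is in Appendix C. Like the construction of Cha et al. (2023), it uses a piecewise quadratic that converts oscillation into drift.

In fixed dimension $d=2$, Theorem 4.1 and part (a) exhibit a phase transition at $n\asymp\sqrt\kappa\,\nu/\lambda$, up to a factor $\sqrt{\log(e\kappa)}$. Below it, the worst-case error of the best order is polynomial in $K$. Above it, the error is exponentially small.

Part (b) shows that balancing is itself an obstacle. Take $\lambda=\nu/6$, $\kappa\ge(48H)^2$ and $n$ large. Orders that herd the vectors $g_i$, which is the idealized aim of GraB, then satisfy (b) and converge polynomially. On the same instance, Theorem 4.1 gives an exponential rate.

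Our second lower bound concerns the exponent.

**Theorem 4.3.** *If $n\ge Cd$, there are components $f_i(x)=\frac L2\|x\|^2+\langle g_i,x\rangle$ satisfying Assumption 2.1 with $\lambda=\nu/(8\sqrt d)$ such that the following holds. For every constant step size, every $K\ge1$ and every $D>0$, there is an initial point within $D$ of $x^*$ from which every sequence of permutations satisfies*

$$\|x_n^K-x^*\|\ge\min\Big\{\frac\nu{8Ld},\;\frac D2\exp\Big(-\frac{CnK\log n}d\Big)\Big\}.$$

The proof is in Appendix D. On this instance $\kappa=1$, and Theorem 4.1 gives $N=O(H\sqrt d)$ once $n\ge CH\sqrt d$. The optimal exponent is therefore $nK/d$, up to logarithmic factors.

### 4.3 Discussion of Existing Results

Our upper bounds are consistent with the earlier lower bounds for arbitrary permutations, and they identify what makes those instances hard.

In Theorem 4.1 of Cha et al. (2023), all the $g_i$ lie on one line, and the drift is orthogonal to that line. Thus $\lambda=0$. Their Theorem 4.5 uses nonconvex components and assumes $\kappa\ge8n$, which is incompatible with our condition $n\ge6\kappa\nu/\lambda$. The $(2n+1)$-dimensional example of Rajput et al. (2022) has $d>n$, so again $\lambda=0$.

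GraB therefore remains optimal in $n$ and $K$ over the full function class in fixed dimension. Its rate is far from optimal once the noise is nondegenerate and the sample is large.

## 5 Conclusion

The order of the data can give plain SGD linear convergence, provided that there are enough components relative to the weakest direction of the noise. A rule with very little memory achieves this under step decay. With a constant step size, the best orders converge at a linear rate per iteration.

Several questions remain. We do not know whether a rule based only on observed gradients can attain a linear rate with a constant step size, or without Assumption 2.2. The instance in Theorem 4.2 is not twice differentiable, so it does not show that the threshold of Theorem 3.1 is necessary under that assumption. Finally, the dependence of $\Gamma$ and $N$ on $\kappa$ may be improvable.

## References

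- W. Banaszczyk. On series of signed vectors and their rearrangements. *Random Structures & Algorithms*, 2012.
- R. Baraniuk, M. Davenport, R. DeVore and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 2008.
- J. Cha, J. Lee and C. Yun. Tighter lower bounds for shuffling SGD: Random permutations and beyond. *ICML*, 2023.
- A. Dieuleveut, A. Durmus and F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Annals of Statistics*, 2020.
- K. Emmanouilidis, E.-V. Vlatakis-Gkaragkounis and R. Vidal. Shuffling the data, stretching the step-size: Sharper bias in constant step-size SGD. arXiv:2604.10373, 2026.
- J.-L. Goffin. On convergence rates of subgradient optimization methods. *Mathematical Programming*, 1977.
- V. Grinberg and S. Sevastyanov. Value of the Steinitz constant. *Functional Analysis and Its Applications*, 1980.
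- M. Gürbüzbalaban, A. Ozdaglar and P. Parrilo. Why random reshuffling beats stochastic gradient descent. *Mathematical Programming*, 2021.
- R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.
- Y. Kim, J. Cha and C. Yun. Incremental gradient descent with small epoch counts is surprisingly slow on ill-conditioned problems. *ICML*, 2025.
- N. Le Roux, M. Schmidt and F. Bach. A stochastic gradient method with an exponential convergence rate for finite training sets. *NeurIPS*, 2012.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- W. Liu et al. Iterative machine teaching. *ICML*, 2017.
- Z. Liu. Random reshuffling dominates stochastic gradient descent. *COLT*, 2026.
- Z. Liu and Z. Zhou. On the last-iterate convergence of shuffling gradient methods. *ICML*, 2024.
- Y. Lu, W. Guo and C. De Sa. GraB: Finding provably better data permutations than random reshuffling. *NeurIPS*, 2022.
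- K. Mishchenko, A. Khaled and P. Richtárik. Random reshuffling: Simple analysis with vast improvements. *NeurIPS*, 2020.
- OpenAI. The Euclidean Steinitz–Bergström theorem. Preprint, github.com/openai/math, 2026.
- S. Rajput, K. Lee and D. Papailiopoulos. Permutation-based SGD: Is random optimal? *ICLR*, 2022.
- I. Safran and O. Shamir. How good is SGD with random shuffling? *COLT*, 2020.
- I. Safran and O. Shamir. Random shuffling beats SGD only after many epochs on ill-conditioned problems. *NeurIPS*, 2021.
- I. Shumailov et al. Manipulating SGD with data ordering attacks. *NeurIPS*, 2021.

## Appendix A. Proof of Theorem 3.1

In all appendices we translate so that $x^*=0$, and we write $h_i(x)=\nabla f_i(x)-g_i$. Then $\|h_i(x)\|\le L\|x\|$ and $\frac1n\sum_ih_i=\nabla F$.

Put $A_i=\nabla^2f_i(0)$, $A=\nabla^2F(0)$ and $b=n^{-2}A^{-1}\sum_iA_ig_i$. We use two lemmas, proved in Section A.4.

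**Lemma A.1.** *Under either condition on $n$ in Theorem 3.1, $\|b\|\le\lambda/6$.*

**Lemma A.2.** *Let $\gamma=\eta n\le1/(4L)$, let $\mathrm{Pair}(S,\eta)$ move $x$ to $x^+$, and put $\rho=\|x\|+\gamma\Lambda$. All iterates of the pair have norm at most $2\rho$, and both end-of-epoch iterates are within $4\gamma L\rho$ of $x$. Moreover,*

$$x^+=x-2\gamma\nabla F(x)+\gamma^2A\Big(\frac{g_S}n-b\Big)+r,\qquad\|r\|\le8\gamma^2G\rho.$$

Since $G\ge L\mu$ and $\Lambda\ge\lambda$, the definition of $\gamma_0$ gives

$$\gamma_0G\Lambda=2^{-15}\lambda\mu,\qquad\gamma_0G\le2^{-15}\mu,\qquad\gamma_0L\Lambda\le2^{-15}\lambda,\qquad\gamma_0L\le2^{-15}.\tag{1}$$

Set $\gamma_s=2^{-s}\gamma_0$, $r_0=\gamma_0\Lambda$ and

$$R_s=4^{-s-1}r_0=\frac{\gamma_s^2\Lambda}{4\gamma_0}.$$

We prove the following claim by induction on $s$.

**Claim $(\mathcal C_s)$.** *Stage $s$ ends at a point of norm at most $R_s$, and its last pair starts at a point of norm at most $\gamma_s\Lambda$.*

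### A.1 Stage Zero

Write $\gamma=\gamma_0$ and $\bar x=-\gamma b/2$, so that $\|\bar x\|\le r_0/12$. Lemma A.2 with $S=\emptyset$ gives

$$x^+-\bar x=(x-\bar x)-2\gamma\big(\nabla F(x)-\nabla F(\bar x)\big)-2\gamma\big(\nabla F(\bar x)-A\bar x\big)+r.$$

The map $x\mapsto x-2\gamma\nabla F(x)$ is $(1-2\gamma\mu)$-Lipschitz. Also $\|\nabla F(\bar x)-A\bar x\|\le\frac M2\|\bar x\|^2$ and $\rho\le\|x-\bar x\|+\frac{13}{12}\gamma\Lambda$. Hence

$$\|x^+-\bar x\|\le(1-2\gamma\mu+8\gamma^2G)\|x-\bar x\|+9\gamma^3G\Lambda\le(1-\gamma\mu)\|x-\bar x\|+\gamma\mu\frac{r_0}{12},$$

where the last step uses (1). After $j$ pairs, the iterate therefore satisfies

$$\|x\|\le e^{-\gamma_0\mu j}\Big(D+\frac{r_0}{12}\Big)+\frac{r_0}6.\tag{2}$$

For $j\ge J_0-1$ this is at most $r_0/4=R_0$, which proves $(\mathcal C_0)$.

### A.2 Later Stages

Let $s\ge1$ and assume $(\mathcal C_{s-1})$. Write

$$\gamma=\gamma_s,\qquad R=R_s,\qquad\epsilon=\gamma^2G\Lambda,\qquad\delta=8\gamma^2L\Lambda.$$

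From (1) and $\gamma\le\gamma_0/2$ we obtain

$$L\delta\le8\epsilon,\quad\delta\le2^{-10}R,\quad6R\le\gamma\Lambda,\quad\gamma\epsilon\le2^{-15}\gamma^2\lambda\mu,\quad\Lambda\epsilon=2^{-13}\lambda\mu R.\tag{3}$$

Suppose a pair in this stage starts at $x$ with $\|x\|\le\gamma\Lambda$. Then $\rho\le2\gamma\Lambda$ and $\|\nabla F(x)-Ax\|\le\epsilon/2$. By Lemma A.2, its iterates have norm at most $4\gamma\Lambda$, its end-of-epoch iterates are within $\delta$ of $x$, and

$$\Big\|x^+-x+2\gamma Ax-\gamma^2A\Big(\frac{g_S}n-b\Big)\Big\|\le17\gamma\epsilon.\tag{4}$$

If $S=\emptyset$, its output $p$ thus satisfies

$$\Big\|p-Ax-\frac\gamma2Ab\Big\|\le8.5\,\epsilon.\tag{5}$$

**Calibration.** The stage starts at a point $x$ with $\|x\|\le4R$. Let $x'$ be the start of the preceding pair. That pair has $S=\emptyset$ and parameter $2\gamma$, and $\|x'\|\le2\gamma\Lambda$ by $(\mathcal C_{s-1})$. The same estimates with $2\gamma$ in place of $\gamma$ give

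$$\|p'-Ax'-\gamma Ab\|\le34\epsilon,\qquad\|A(x'-x)\|\le4L\delta\le32\epsilon.$$

Combining these with (5), the vector $v=p'-p$ satisfies

$$\Big\|v-\frac\gamma2Ab\Big\|\le74.5\,\epsilon.\tag{6}$$

The calibration pair ends at norm at most $4R+\delta\le5R$.

**One round.** Suppose a round starts at $x$ with $\|x\|\le5R$, and the preceding pair started at norm at most $\gamma\Lambda$. Both conditions hold for the first round. By (5), (6) and $L\delta\le8\epsilon$,

$$\|u-Ax\|\le(8.5+74.5+8)\epsilon=91\epsilon.\tag{7}$$

The three pairs of the round start within $0$, $\delta$ and $2\delta$ of $x$, hence at norm at most $6R\le\gamma\Lambda$. Let $x^+$ now denote the end of the round, and put $\zeta=g_S/n-3b$. Summing (4) over the three pairs gives

$$x^+-x=-6\gamma Ax+\gamma^2A\zeta+r',\qquad\|r'\|\le51\gamma\epsilon+6\gamma L\delta\le99\gamma\epsilon.\tag{8}$$

Also $\|x^+-x\|^2\le9\delta^2\le576\gamma^2\Lambda\epsilon$.

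The gradient used to label $i$ differs from $g_i$ by at most $4\gamma L\Lambda\le\lambda/4$. So the label can disagree with the sign of $\langle g_i,u\rangle$ only if $|\langle g_i,u\rangle|\le\lambda\|u\|/4$. Therefore

$$\Big\langle\frac{g_S}n,u\Big\rangle\le-\frac1n\sum_i\langle g_i,-u\rangle_++\frac\lambda4\|u\|\le-\frac{3\lambda}4\|u\|.$$

By Lemma A.1, $\langle\zeta,u\rangle\le-\lambda\|u\|/4$ and $\|\zeta\|\le3\Lambda/2$. With (7) and $\|Ax\|\ge\mu\|x\|$, this yields

$$\langle x,A\zeta\rangle=\langle Ax,\zeta\rangle\le-\frac{\lambda\mu}4\|x\|+160\Lambda\epsilon.$$

We expand $\|x^+\|^2$ using (8) and drop the nonpositive term $-12\gamma\langle x,Ax\rangle$:

$$\|x^+\|^2\le\|x\|^2-\tfrac12\gamma^2\lambda\mu\|x\|+198\gamma\epsilon\|x\|+896\gamma^2\Lambda\epsilon.$$

If $\|x\|\ge R/2$, then by (3) the last two terms sum to at most

$$(198\cdot2^{-15}+896\cdot2^{-12})\gamma^2\lambda\mu\|x\|\le\tfrac14\gamma^2\lambda\mu\|x\|,$$

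and so $\|x^+\|\le\|x\|-\gamma^2\lambda\mu/8$. If $\|x\|<R/2$, then $\|x^+\|\le R/2+3\delta\le R$. In both cases,

$$\|x^+\|\le\max\big\{R,\ \|x\|-\gamma^2\lambda\mu/8\big\}.$$

In particular, our two conditions hold again for the next round. Since $J\gamma^2\lambda\mu/8\ge4R$, the stage ends at norm at most $R$. This proves $(\mathcal C_s)$.

We have also shown that all end-of-epoch iterates of stage $s$ have norm at most $6R_s$, and all its iterates have norm at most $4\gamma_s\Lambda$. The latter bound is the last assertion of the theorem.

### A.3 Counting Epochs

Put $B=D+r_0/12$. The definition of $J_0$ gives $r_0\le12e^2Be^{-\gamma_0\mu J_0}$.

If $K\le2J_0$, then (2) and Lemma A.2 give $\|x_n^K\|\le CBe^{-\gamma_0\mu K/2}$. If epoch $K$ lies in stage $s\ge1$, then $K\le2J_0+s(6J+2)$ and

$$\|x_n^K\|\le6R_s\le CB\,e^{-\gamma_0\mu J_0}\,4^{-s}.$$

Since $\gamma_0\mu\ge2^{-15}/\Gamma$ and $6J+2\le C\Gamma$, both bounds are at most $CBe^{-cK/\Gamma}$. Finally, $B\le D+\Lambda/L$ and $F(x)-F^*\le\frac L2\|x\|^2$. ∎

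### A.4 Lemmas Used in Theorem 3.1

**Proof of Lemma A.1.** Let $w=nb$, so that $Aw=\frac1n\sum_iA_ig_i$. In general $\|w\|\le\kappa\nu$. If all $A_i\succeq0$, the Cauchy–Schwarz inequality gives

$$w^\top Aw=\frac1n\sum_iw^\top A_ig_i\le(w^\top Aw)^{1/2}\Big(\frac1n\sum_ig_i^\top A_ig_i\Big)^{1/2}.$$

Thus $\mu\|w\|^2\le w^\top Aw\le L\nu^2$, so $\|w\|\le\sqrt\kappa\,\nu$. Dividing by $n$ proves the lemma. ∎

**Proof of Lemma A.2.** Let $i_1,\dots,i_{2n}$ be the indices and $x_0=x,\dots,x_{2n}=x^+$ the iterates. Put $P_t=\sum_{j\le t}g_{i_j}$. Since $P_n=P_{2n}=0$, each $P_t$ is a subset sum, and so $\eta\|P_t\|\le\gamma\Lambda$. We have

$$x_t=x-\eta P_t+e_t,\qquad e_t=-\eta\sum_{j\le t}h_{i_j}(x_{j-1}).$$

If $\|x_j\|\le2\rho$ for all $j<t$, then $\|e_t\|\le4\gamma L\rho\le\rho$, and hence $\|x_t\|\le2\rho$. Induction proves the first two assertions.

The segment from $x$ to $x-\eta P_{t-1}$ lies in the ball of radius $\rho$. By smoothness and Assumption 2.2,

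$$\|h_{i_t}(x_{t-1})-h_{i_t}(x)+\eta A_{i_t}P_{t-1}\|\le L\|e_{t-1}\|+M\rho\gamma\Lambda\le4\gamma G\rho.$$

Summing over $t$ gives

$$x^+=x-2\gamma\nabla F(x)+\eta^2\sum_{t=1}^{2n}A_{i_t}P_{t-1}+r,\qquad\|r\|\le8\gamma^2G\rho.$$

Fix $i$ and add the values of $P_{t-1}$ at its two visits. If $i\in S$, every other element of $S$ precedes $i$ in exactly one epoch, so the total is $g_S-g_i$. If $i\notin S$, the total is $2g_S+g_{[n]\setminus S}-g_i$, which also equals $g_S-g_i$. Therefore

$$\eta^2\sum_tA_{i_t}P_{t-1}=\eta^2\sum_iA_i(g_S-g_i)=\gamma^2A\Big(\frac{g_S}n-b\Big).\qquad∎$$

## Appendix B. Proof of Theorem 4.1

For $I\subseteq[n]$, let $Z(I)=\{\sum_{i\in I}a_ig_i:0\le a_i\le1\}$. This convex set has support function $u\mapsto\sum_{i\in I}\langle g_i,u\rangle_+$. Put

$$\varrho=6\omega H\nu,\qquad R=6\eta H\nu.$$

Call $I$ *rich* if $Z(I)$ contains the ball of radius $\varrho$ about the origin. Since $n\lambda\ge\varrho$, the set $[n]$ is rich.

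Since $\eta L<1$, each map $T_i(x)=x-\eta\nabla f_i(x)$ is a bijection of $\mathbb R^d$. Given indices $j_1,j_2,\dots$, define the backward orbit by $y_0=0$ and $y_t=T_{j_t}^{-1}(y_{t-1})$. Put $P_t=\sum_{r\le t}g_{j_r}$ and $w_t=y_t-\eta P_t$. Then

$$w_t=w_{t-1}+\eta h_{j_t}(y_t).\tag{9}$$

We use two lemmas, proved in Section B.1.

**Lemma B.1.** *The set $[n]$ has a partition into rich blocks $I_1,\dots,I_p$, each of size at most $m$, such that $\|g_{I_1}+\dots+g_{I_j}\|\le3H\nu$ for every $j$.*

**Lemma B.2.** *Let $I$ be rich with $|I|\le m$. Suppose the backward orbit has been built up to time $t$, with $\|w_t\|\le R$, $\|P_t\|\le3H\nu$ and $\|P_t+g_I\|\le3H\nu$. Then the elements of $I$ can be appended in an order for which $\|w_{t+|I|}\|\le R$.*

Starting from $w_0=P_0=0$, apply Lemma B.2 to $I_1,\dots,I_p$ in turn. This uses every index once and returns $P_t$ to zero. Repeating it $K$ times gives a sequence $j_1,\dots,j_{nK}$ with $\|y_{nK}\|=\|w_{nK}\|\le R$.

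The reversed sequence is a concatenation of $K$ permutations. SGD with this order sends $y_{nK}$ exactly to $y_0=0$. Each $T_i$ is $(1-\eta\mu)$-Lipschitz, so from any initial point,

$$\|x_n^K\|\le(1-\eta\mu)^{nK}\|x_0^1-y_{nK}\|\le(1-\eta\mu)^{nK}(\|x_0^1\|+R).$$

For the second assertion, $\lambda\le\nu$ gives $m\ge6\omega H$, and hence $R\le\nu/L$. ∎

### B.1 Lemmas Used in Theorem 4.1

We need three standard facts.

*(F1) Herding.* Every nonempty $I$ can be ordered so that its $j$-th partial sum is within $2H\nu$ of $\frac j{|I|}g_I$. To see this, apply the herding bound to the vectors $g_i-g_I/|I|$, which have norm at most $2\nu$.

*(F2) Rounding.* Every $z\in Z(I)$ is within $H\nu/2$ of some $g_S$ with $S\subseteq I$. Indeed, a vertex of $\{a\in[0,1]^I:\sum a_ig_i=z\}$ has at most $d$ fractional coordinates. Rounding them independently and without bias has mean squared error at most $d\nu^2/4$, and $\sqrt d\le H$.

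*(F3) Uniform deviation.* Independent bounded random vectors $X_i$ satisfy

$$\mathbb E\sup_{\|u\|\le1}\sum_i\big(\mathbb E\langle X_i,u\rangle_+-\langle X_i,u\rangle_+\big)\le2\Big(\sum_i\mathbb E\|X_i\|^2\Big)^{1/2}.$$

Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Section 4.2) bound the left side by $2\mathbb E\|\sum_i\varepsilon_iX_i\|$, where the $\varepsilon_i$ are independent signs. Jensen's inequality then gives the claim. The supremum is nonnegative, since $u=0$ is allowed.

**Proof of Lemma B.1.** If $n\le10\ell$, use the single block $[n]$.

Otherwise let $p_0=\lfloor n/(2\ell)\rfloor\ge2n/(5\ell)$. Assign each index independently to at most one of the groups $U_1,V_1,\dots,U_{p_0},V_{p_0}$, choosing each group with probability $\ell/n$. For a group $U$, define

$$X(U)=\sup_{\|u\|\le1}\Big(\frac\ell n\sum_{i=1}^n\langle g_i,u\rangle_+-\sum_{i\in U}\langle g_i,u\rangle_+\Big).$$

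By (F3), $\mathbb EX(U)\le2\nu\sqrt\ell$. Since $\mathbb Eg_U=0$, we also have $\mathbb E\|g_U\|\le\nu\sqrt\ell$. Call $(U_j,V_j)$ *good* if

$$X(U_j)+X(V_j)+\|g_{U_j}\|\le20\nu\sqrt\ell\qquad\text{and}\qquad|U_j|+|V_j|\le4\ell.$$

By the inequalities of Markov and Chebyshev, each condition fails with probability at most $1/4$. Fix an assignment with $p\ge p_0/2\ge n/(5\ell)$ good pairs, and number them $1,\dots,p$.

We have $20\nu\sqrt\ell\le\ell\lambda/4$. So for a good pair, $\|g_{U_j}\|\le\ell\lambda/4$, and both $Z(U_j)$ and $Z(V_j)$ contain the ball of radius $3\ell\lambda/4\ge\varrho$.

We now choose $S_j\subseteq V_j$ successively so that the sets $C_j=U_j\cup S_j$ satisfy

$$\|g_{C_1}+\dots+g_{C_j}\|\le H\nu/2.$$

Let $a$ be the sum for $j-1$. Then $\|a\|\le H\nu/2\le\ell\lambda/4$, so $-a-g_{U_j}\in Z(V_j)$, and (F2) supplies $S_j$.

The indices outside $\bigcup_jC_j$ have a sum of norm at most $H\nu/2$. By (F1), they can be ordered with all partial sums of norm at most $5H\nu/2$. Cut this list into $p$ consecutive, possibly empty pieces of size at most $5\ell$, and let $I_j$ be the union of $C_j$ and the $j$-th piece. Then $I_j$ is rich because it contains $U_j$, and $|I_j|\le9\ell\le m$. The cumulative sums have norm at most $3H\nu$. ∎

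**Proof of Lemma B.2.** Write $w=w_t$ and $k=|I|$, and index the new steps by $s=1,\dots,k$. Let $\Delta_s=w_s-w$ and $\Delta=\max_s\|\Delta_s\|$. The step size satisfies

$$\eta kL\le\frac1{4\omega}\le\frac1{128}.\tag{10}$$

*Case 1: $\|w\|\le R/2$.* Order $I$ by (F1). Then $\|P_s\|\le5H\nu$, so $\|y_s\|\le\frac32R+\Delta$. By (9) and (10), $\Delta\le\frac1{128}(\frac32R+\Delta)$. Hence $\Delta\le R/2$ and $\|w_k\|\le R$.

*Case 2: $R/2<\|w\|\le R$.* The vector $-\omega w/\eta$ has norm at most $\varrho$. By (F2), choose $S\subseteq I$ with $\|g_S+\omega w/\eta\|\le H\nu/2$. Then $\|g_S\|>6H\nu\ge\|g_I\|$, so $k_1=|S|$ and $k_2=k-k_1$ are both positive.

Append $S$ and then $I\setminus S$, each ordered by (F1). Define

$$\theta_s=\omega\,\frac s{k_1}\quad(s\le k_1),\qquad\theta_s=\omega\,\frac{k-s}{k_2}\quad(s>k_1).$$

Then $P_s$ is within $2H\nu$ of $(\theta_s/\omega)g_S$ plus a convex combination of the block's initial and final values of $P$. Hence

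$$\|\eta P_s+\theta_sw\|\le\eta\big(2+\tfrac12+3\big)H\nu\le R.$$

Since $|1-\theta_s|\le\omega-1$, it follows that $\|y_s\|\le\omega R+\Delta$. By (9) and (10), $\Delta\le R/4+\Delta/128$, so $\Delta\le R$. We conclude that

$$y_s=-\theta_sw+e_s,\qquad\|e_s\|\le3R.$$

Next, we can write $h_{j_s}(y_s)=B_sy_s$ for a symmetric matrix $B_s$ with eigenvalues in $[\mu,L]$. Indeed, smoothness and strong convexity give $\|h_i(y)-\frac{L+\mu}2y\|\le\frac{L-\mu}2\|y\|$. The vector on the left is therefore the image of $y$ under a reflection scaled by at most $\frac{L-\mu}2$.

Put $q_s=w^\top B_sw$, so that $\mu R^2/4\le q_s\le LR^2$. Let $\psi(\theta)=\min\{6,18/\theta\}$, with $\psi(0)=6$. The Cauchy–Schwarz and AM–GM inequalities give

$$2\langle B_sy_s,w\rangle\le-2\theta_sq_s+6R\sqrt{Lq_s}\le-\tfrac32\theta_sq_s+LR^2\psi(\theta_s).$$

Using $\|B_sy_s\|^2\le Ly_s^\top B_sy_s$, (10) and $\theta_s\le\omega$, we also get

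$$\Big\|\eta\sum_sB_sy_s\Big\|^2\le\eta^2kL\sum_s\big(2\theta_s^2q_s+18LR^2\big)\le\eta\sum_s\Big(\tfrac12\theta_sq_s+\frac{9LR^2}{2\omega}\Big).$$

Since $w_k=w+\eta\sum_sB_sy_s$, these two bounds yield

$$\|w_k\|^2-\|w\|^2\le\eta R^2\sum_{s=1}^k\Big(-\frac{\mu\theta_s}4+L\psi(\theta_s)+\frac{9L}{2\omega}\Big).\tag{11}$$

Direct summation gives $\sum_s\theta_s=\omega k/2$. Richness gives $k\nu\ge\varrho$, so $k\ge\omega$. As $\psi$ is nonincreasing,

$$\sum_s\psi(\theta_s)\le6+\frac k\omega\int_0^\omega\psi(\theta)\,d\theta\le\frac k\omega(6+18\log\omega).$$

The right side of (11) is therefore nonpositive if $\omega^2\ge\kappa(84+144\log\omega)$. This holds because $\omega^2=1024\kappa(1+\log\kappa)$ and $\log\omega\le3.5+\log\kappa$. Thus $\|w_k\|\le\|w\|\le R$. ∎

## Appendix C. Proof of Theorem 4.2

**The instance.** Let $\beta=2/\sqrt\kappa$ and define

$$F(z,y)=\frac\mu2(z^2+y^2)+\frac L8\big[(z-\beta y)_+^2+(-z-\beta y)_+^2\big],\qquad f_i(z,y)=F(z,y)+a_iz+p_iy.$$

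Here $g_i=(a_i,p_i)$ takes each of the four values $(\pm\nu/2,\pm3\lambda)$ exactly $n/4$ times.

Each $f_i$ is $\mu$-strongly convex, with smoothness constant at most $\mu+L/2\le L$. The minimizer of $F$ is the origin, $F^*=0$, and $\|g_i\|\le\nu$. Assumption 2.1 holds because

$$\frac1n\sum_i\langle g_i,u\rangle_+=\frac12\max\Big\{\frac\nu2|u_1|,\,3\lambda|u_2|\Big\}\ge\frac{3\lambda}{2\sqrt2}\|u\|\ge\lambda\|u\|.$$

Put $W=\sqrt\kappa\,\nu/48$ and start at $(z,y)=(0,W/(\mu n))$. Under (b), the partial sums of the $p_i$ within an epoch have absolute value at most $W$. The same is true under (a), since they are at most $3\lambda n/2\le W$.

**One epoch.** Consider an epoch with step size $\eta\le2/L$, permutation $\sigma$ and iterates $(z_t,y_t)$. For fixed $y$, the function $F(\cdot,y)$ is even, convex and $L$-smooth. Hence $|z-\eta\,\partial_zF(z,y)|\le|z|$, which implies

$$|z_{t-1}|+|z_t|\ge\eta\nu/2.\tag{12}$$

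In the second coordinate,

$$-\partial_yF\ge-\mu y+\frac{L\beta}4(|z|-\beta y)=\frac{\mu\sqrt\kappa}2|z|-2\mu y.$$

Let $q=1-2\eta\mu\in[\frac12,1)$. Unrolling the epoch gives

$$y_n\ge q^ny_0+\frac{\eta\mu\sqrt\kappa}2\sum_{t=1}^nq^{n-t}|z_{t-1}|-\eta\sum_{t=1}^nq^{n-t}p_{\sigma(t)}.$$

Grouping consecutive terms in pairs and using (12), the first sum is at least

$$\frac{\eta\nu}2\cdot\frac{q(1-q^n)}{1-q^2}\ge\frac{\nu(1-q^n)}{12\mu}.$$

Since $\sum_ip_i=0$, summation by parts bounds the absolute value of the second sum by $W(1-q^n)$. Therefore

$$y_n\ge q^ny_0+(1-q^n)\eta W.\tag{13}$$

**All epochs.** We claim that $y_0^k\ge b_k:=W/(\mu nk)$ for all $k$. This holds for $k=1$. If it holds for $k$, then (13) and $1-q^n\le2\eta\mu n$ give

$$y_0^{k+1}\ge b_k-2\eta\mu n\,(b_k-\eta W)_+\ge b_k-\frac{\mu nb_k^2}{2W}=b_k\Big(1-\frac1{2k}\Big)\ge b_{k+1},$$

where the second step maximizes over $\eta$.

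The second coordinate of $\hat x$ is thus at least $b_{K+1}$. Hence

$$F(\hat x)\ge\frac\mu2b_{K+1}^2=\frac{L\nu^2}{4608\,\mu^2n^2(K+1)^2}.\qquad∎$$

## Appendix D. Proof of Theorem 4.3

**The instance.** Let $\xi_1,\dots,\xi_n$ be independent and uniform on $\{\pm1/\sqrt d\}^d$, and let $\bar\xi$ be their mean.

We use the restricted isometry theorem (Baraniuk et al., 2008, Theorem 5.2). It gives constants $c_1\in(0,1]$ and $c_2>0$ such that, for $r\le c_1d/\log n$, with probability at least $1-2e^{-c_2d}$,

$$\tfrac34\|a\|\le\Big\|\sum_ia_i\xi_i\Big\|\le\tfrac54\|a\|\quad\text{for all }a\in\mathbb R^n\text{ with at most }r\text{ nonzero entries.}\tag{14}$$

Take $r=\max\{1,\lfloor c_1d/\log n\rfloor\}\le d$. If $r=1$, then (14) always holds. If $r\ge2$, then $d\ge2\log n$, so (14) has probability at least $0.9$ once $C$ is large.

By Markov's inequality, $\|\bar\xi\|\le4/\sqrt n$ with probability at least $15/16$. Khintchine's inequality gives $\mathbb E\langle\xi_i,u\rangle_+\ge1/(2\sqrt{2d})$ for unit vectors $u$. By (F3), with probability at least $3/4$,

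$$\frac1n\sum_i\langle\xi_i,u\rangle_+\ge\frac1{2\sqrt{2d}}-\frac8{\sqrt n}\qquad\text{for all unit }u.$$

Fix an outcome with all three properties and put $g_i=\frac\nu2(\xi_i-\bar\xi)$. Then $\sum_ig_i=0$, so $x^*=0$, and $\|g_i\|\le\nu$. For large $C$, Assumption 2.1 holds with $\lambda=\nu/(8\sqrt d)$.

For $r$-sparse $a$, we have $|\sum_ia_i|\,\|\bar\xi\|\le4\sqrt{r/n}\,\|a\|\le\|a\|/4$. With (14), this gives

$$\frac\nu4\|a\|\le\Big\|\sum_ia_ig_i\Big\|\le\frac{3\nu}4\|a\|.\tag{15}$$

Let $T=nK$ and $q=1-\eta L$. If the indices are $i_1,\dots,i_T$, then

$$x_n^K=q^Tx_0^1-\eta\sum_{j=0}^{T-1}q^jg_{i_{T-j}}.$$

**Case 1: $|q|^r\ge1/16$.** Put $\varepsilon=\frac D2|q|^Tn^{-T/d}$. For each order, the initial points giving $\|x_n^K\|<\varepsilon$ form a ball of radius $\frac D2n^{-T/d}$. There are at most $n^T$ orders, so these balls have too little total volume to cover the ball of radius $D$. From an uncovered initial point, every order gives

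$$\|x_n^K\|\ge\frac D2\,16^{-T/r}n^{-T/d}\ge\frac D2\exp\Big(-\frac{CT\log n}d\Big),$$

where we used $r\ge c_1d/(2\log n)$.

**Case 2: $|q|^r<1/16$.** Start at $x_0^1=0$. Split the sum over $j$ into consecutive groups of $r$ terms, the last of which may be shorter. Put $Q=(\sum_{j<r}q^{2j})^{1/2}\ge1$.

The first group lies in the final epoch, so its indices are distinct. By (15), its norm is at least $\nu Q/4$. The $t$-th group after it meets at most two epochs, so its norm is at most $\frac32\nu Q\,16^{-t}$. Therefore

$$\|x_n^K\|\ge\eta\nu Q\Big(\frac14-\frac1{10}\Big)\ge\frac{3\eta\nu}{20}.$$

Finally, $\eta L\ge1-|q|\ge(1-|q|^r)/r\ge15/(16d)$. Hence $\|x_n^K\|\ge\nu/(8Ld)$. ∎
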